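# MINIMAX REGRET RATES FOR BANDITS WITH GENERAL REWARD CLASSES AND ARM- AND COVARIATE-DEPENDENT DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How long a reward takes to arrive, and whether it arrives at all, usually depends on the treatment and on the patient. We determine, up to logarithmic factors, the regret that this dependence forces in contextual bandits whose mean rewards lie in a general class of given metric entropy. A single strategy attains the rate. It has no model for the delays and needs no lower bound on the chance of observing a reward. The matching lower bound holds for every stationary delay law and every nonatomic covariate distribution, even when both are known. The strategy uses the covariates of patients whose rewards are still outstanding, and this is necessary. On problems where it has regret $\tilde O(N^{1/2})$, every strategy that learns only from completed records has worst-case regret at least of order $N^{2/3}$.

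## 1 INTRODUCTION

In a contextual bandit problem, a learner repeatedly observes a covariate, selects an arm and earns a reward whose mean depends on both. In treatment allocation the reward is a health outcome, which may be reported long after later patients have been treated. The wait is rarely the same for everyone. Some treatments act slowly, and some patients seldom return for follow-up. The rewards in hand then under-represent certain patients and treatments, and the learner does not know in advance which ones.

Without covariates, this difficulty is well understood. Joulani et al. (2013) showed that random delays have an additive cost, and Gael et al. (2020) and Lancewicki et al. (2021) allowed unbounded arm-dependent delays. When arm $i$ reports with probability $\gamma_i$, Guinet et al. (2022) obtained regret $\tilde O((N\sum_i1/\gamma_i)^{1/2})$ over $N$ rounds. Schlisselberg et al. (2026) proved dimension-free delay costs for linear bandits with a fixed action set. In all these problems the learner can count the rewards that each arm has returned.

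With covariates, Dudík et al. (2011) treated a constant delay. Random delays have been studied in linear, generalized linear and kernel models (Vernade et al., 2020; Howson et al., 2023; Vakili et al., 2023), and Guinet et al. (2022) analyzed a threshold model of censoring in the linear case. Levy et al. (2025) allow general reward classes and adversarial covariates. Their bounds grow with the total delay and become trivial when a fixed fraction of the rewards is lost. In the nonparametric setting, Arya & Yang (2020) proved consistency of randomized allocation. Our starting point is the manuscript [EG], which gives finite-time rates for two $\epsilon$-greedy strategies in terms of the expected number of rewards received. It assumes that delays are independent of arms and covariates, and leaves the dependent case open.

For a general reward class, the dependent case raises a new obstacle. There may be no bins in which to count rewards, and no design matrix. The delay law can also be far more complex than the rewards, so estimating it is not an option.

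**Contribution:** We express the optimal regret through one explicit functional of the delay law and the entropy of the reward class. Theorem 1 gives a strategy that attains this rate without knowing the delay law, which may also change with time and history. Theorem 2 shows that, for each stationary law, the rate cannot be improved by more than logarithmic factors over classes of that entropy. In particular, delay costs at most an additive term equal to the population average of the slowest arm's median delay, up to a logarithm. Theorem 3 shows that $\epsilon$-greedy, upper confidence bounds, Thompson sampling and inverse gap weighting all miss the rate when run on completed records. To our knowledge, these are the first optimal guarantees for general reward classes under such delays. The main tool is an overlap inequality for a concave design criterion (Lemma 4), which takes the place of estimating the delay law.

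**Organization:** Section 2 sets up the problem. Sections 3 and 4 describe the strategy, its confidence sets and the assumptions. Section 5 states the upper and lower bounds, and Section 6 evaluates them. Section 7 gives two impossibility results. The proofs are in the supplementary material.

## 2 PROBLEM SETUP

There are $\ell\ge2$ arms and $N\ge3$ rounds. In round $j$, a covariate $X_j$ is drawn from an unknown distribution $P$ on a measurable space $\mathcal X$, independently of the past. The learner pulls an arm $I_j$, which generates a delay $d_j\in\{0,1,\dots,\infty\}$ and a reward

$$Y_j=f(X_j,I_j)+\epsilon_j .$$

The record $(j,X_j,I_j,d_j,Y_j)$ is *completed* at the end of round $j+d_j$. In round $n$, the learner knows $X_n$, all earlier covariates and arms, and the records with $j+d_j<n$. The regret of a strategy $\eta$ is

$$R_N(\eta)=\sum_{j=1}^N\Big(\max_i f(X_j,i)-f(X_j,I_j)\Big).$$

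Let $\mathcal H_j$ be the $\sigma$-field generated by the first $j$ records, completed or not. The delays are drawn from kernels

$$G_j(m\mid x,i)=\Pr(d_j\le m\mid \mathcal H_{j-1},X_j=x,I_j=i).$$

These are arbitrary and unknown, and may depend on $\mathcal H_{j-1}$. The law is *stationary* if every $G_j$ equals one nonrandom kernel $G$. For a window of $n$ rounds starting at $t$, define

$$q_{t,n}(x,i)=\sum_{j=t}^{t+n-1}G_j(t+n-1-j\mid x,i),\qquad r_{t,n}(x)=\Big(\sum_{i=1}^\ell \frac1{q_{t,n}(x,i)}\Big)^{-1},$$

with $r_{t,n}(x)=0$ if some $q_{t,n}(x,i)=0$. The first quantity is a version of the expected reward count in [EG] that is specific to an arm and a covariate. The second is an effective sample size per arm, and satisfies $r_{t,n}\le n/\ell$.

We write $\mathbb E_X$ for integration over $X\sim P$ with everything else held fixed. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log N$.

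## 3 THE PROPOSED STRATEGY

The strategy uses a resolution $\zeta_0$ and nested finite sets $V_1\supseteq V_2\supseteq\cdots$ of plausible reward functions. Both are constructed in Section 4. For a function $g$, let $i_g(x)$ be the first arm that maximizes $g(x,\cdot)$. A *design on $V$* is a probability distribution $Q$ on pairs $(g,h)\in V\times V$. Put

$$\mu_Q(x,i)=\mathbb E_Q\,1\{i_g(x)=i\},\qquad \phi_Q(x,i)=\mathbb E_Q\big[\,|g-h|(x,i)\,1\{i_g(x)=i\}\big].$$

Thus $\mu_Q$ is a randomized allocation rule, and $\phi_Q\le\mu_Q$ measures the disagreement along it. With $\rho=N^{-2}$ and $\theta=1/(4\log N)$, define

$$\Psi(\mu,\phi)=(\mu+\rho)^{\theta}(\phi+\rho)^{1-2\theta},\qquad W(Q)=\mathbb E_X\sum_{i=1}^\ell\Psi\big(\mu_Q(X,i),\phi_Q(X,i)\big).$$

Let $\hat W_n$ be $W$ with $P$ replaced by the empirical distribution of all of $X_1,\dots,X_{n-1}$, whether or not their rewards have arrived. Let $e_n=36\zeta_0\sqrt{N/(n-1)}$.

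---

**Algorithm 1** Strategy $\eta_W$

1. Pull arm 1 in round 1. For $n=2,\dots,N$, repeat steps 2–5.
2. *Update the plausible functions.* Compute $V_n$ from the completed records.
3. *Measure the disagreement.* Let $Q_n$ maximize $\hat W_n$ over designs on $V_n$. Set $U_n=\hat W_n(Q_n)+3e_n$.
4. *Update the clock.* If $n=2$ or $U_n\le(1-\theta/10)U_t$, start a new epoch by setting $t=n$.
5. *Pull.* Choose $I_n=i$ with probability $\mu_{Q_t}(X_n,i)$.

---

Step 3 maximizes a concave function over a simplex. Ties are broken by smallest Euclidean norm. The function $\Psi$ is comparable to $\phi+\rho$, so $U_t$ bounds the current regret per round up to a constant. The exponents act as a small entropy bonus that spreads the design over all unresolved disagreement.

The two strategies of [EG] reduce exploration after each round and after each received reward, respectively. Step 4 changes the allocation only when the disagreement has fallen. If it has not fallen, then $Q_t$ and $Q_n$ both nearly maximize the same concave criterion, and so they must overlap. Much of the remaining disagreement therefore lies where the strategy has already been sampling. It can survive there only to the extent that rewards have failed to arrive.

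## 4 CONFIDENCE SETS

Let $\mathcal F$ be a class of measurable functions from $\mathcal X\times\{1,\dots,\ell\}$ to $[0,1]$. For $\zeta\in(0,1]$, let $\mathcal F_\zeta\subseteq\mathcal F$ be a smallest $\zeta$-net in the supremum norm, and let $H(\zeta)=\log|\mathcal F_\zeta|$ be the entropy. For $g\in\mathcal F$, fix a nearest element $g_\zeta\in\mathcal F_\zeta$. Given $\delta\in(0,1)$ and the noise level $\sigma$ of Assumption 1, set

$$L(\zeta)=\sigma^2\{H(\zeta)+2\log(3N/\delta)\}. \tag{1}$$

If $\ell L(1)>N$, Theorem 1 is trivial and $\eta_W$ may be any strategy. Otherwise, let $\zeta_0$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $N\zeta_0^2\ge\ell L(\zeta_0)$, and let $\mathcal Z=\{\zeta_0,2\zeta_0,4\zeta_0,\dots,1\}$. In this case $\ell\le N$, $\zeta_0\ge N^{-1/2}$ and $|\mathcal Z|\le N$.

For $z\in\mathcal Z$ and $g,h\in\mathcal F_z$, put $u^z_{gh}=\operatorname{sign}(g-h)(|g-h|-4z)_+$ and

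$$S^z_n(g,h)=\sum_{j:\,j+d_j<n}u^z_{gh}(X_j,I_j)\Big(Y_j-\frac{g+h}{2}(X_j,I_j)\Big).$$

A large value is evidence for $g$ against $h$. Start from $V_1=\mathcal F_{\zeta_0}$ and let

$$V_n=\{h\in V_{n-1}: S_n^z(g,h_z)\le2L(z)\text{ for all }z\in\mathcal Z,\ g\in\mathcal F_z\}.$$

If this set is empty, keep $V_{n-1}$. Since all resolutions are tested at once, no bandwidth has to be tuned to the delays.

Robust tests between net points follow Birgé (2006). Elimination combined with a design over the survivors is due to Dudík et al. (2011) and Agarwal et al. (2012), and data-triggered rare switching appears in Abbasi-Yadkori et al. (2011). The new ingredient is the criterion $W$ and its analysis.

### 4.1 ASSUMPTIONS

**Assumption 1.** *For a known $\sigma\ge1$, all $j$ and all $|\lambda|\le\sigma^{-2}$,*
$$\mathbb E[e^{\lambda\epsilon_j}\mid\mathcal H_{j-1},X_j,I_j,d_j]\le e^{\lambda^2\sigma^2/2}.$$

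This covers conditionally centered errors that are bounded or Gaussian, or that satisfy the Bernstein moment condition used in [EG]. Conditioning on $d_j$ means that, given the arm and the covariate, the delay does not bias the reward.

**Assumption 2.** *The function $f$ belongs to a known class $\mathcal F$ with $H(\zeta)<\infty$ for all $\zeta>0$.*

No condition is placed on $P$ or on the kernels $G_j$.

## 5 FINITE-TIME RESULTS

**Definition 1.** *Let $r:\mathcal X\to[0,N]$ be measurable and let $L:(0,1]\to[1,\infty)$ be nonincreasing. A measurable $\Delta:\mathcal X\to[0,1]$ is admissible if*
$$\mathbb E_X\big[r(X)(\Delta(X)-\zeta)_+^2\big]\le L(\zeta)\quad\text{for all }\zeta\in(0,1].$$
*Let $\Phi(r,L)$ be the supremum of $\mathbb E_X\Delta$ over admissible $\Delta$. Put*
$$\Phi_n(L)=\max_{1\le t\le N-n+1}\Phi(r_{t,n},L),\qquad\Phi_0(L)=1.$$

Informally, $\Phi_n(L)$ is the largest average reward gap that can stay hidden for $n$ rounds. For a stationary law, $r_{t,n}$ does not depend on $t$.

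**Lemma 1.** *For $r$ and $L$ as in Definition 1:*

*(a) $\Phi(r,cL)\le\sqrt c\,\Phi(r,L)$ for $c\ge1$.*

*(b) $\Phi(r,L)\le\zeta+P(B^c)+\{L(\zeta)\,\mathbb E_X[1_B/r]\}^{1/2}$ for every $\zeta\in(0,1]$ and measurable $B$.*

*(c) $\Phi^\flat\le\Phi(r,L)\le(1+\log N)\Phi^\flat$, where*
$$\Phi^\flat=\sup\{\zeta P(B):\ \zeta\in(0,1],\ \zeta^2\,\mathbb E_X[r1_B]\le L(\zeta)\}.$$

In Lemmas 2–5, Assumptions 1 and 2 hold, $L$ is given by (1), and $\ell L(1)\le N$. We write $g^\circ=f_{\zeta_0}$, and $p_j(x,i)$ for the probability of pulling arm $i$ given $\mathcal H_{j-1}$ and $X_j=x$.

**Lemma 2.** *For any strategy, the following holds with probability at least $1-\delta/3$. For all $n\le N$ we have $g^\circ\in V_n$, and for all $g,h\in V_n$ and $z\in\mathcal Z$,*
$$\sum_{j<n}\mathbb E_X\sum_i p_j(X,i)\,G_j(n-1-j\mid X,i)\,\big(|g-h|(X,i)-10z\big)_+^2\le72L(z).$$

**Lemma 3.** *With probability at least $1-\delta/3$, we have $|\hat W_n(Q)-W(Q)|\le e_n$ for all $2\le n\le N$ and all designs $Q$ on $V_1$.*

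**Lemma 4** (Overlap). *Let $Q,Q'$ be designs on $V_1$, and put*
$$\Delta(x)=\sum_i\phi_{Q'}(x,i)\,1\{\mu_{Q'}(x,i)\le18\mu_Q(x,i)\}.$$
*Then*
$$W(Q')\le\frac{10}\theta\Big\{W\Big(\frac{Q+Q'}2\Big)-\frac{W(Q)+W(Q')}2\Big\}+3\,\mathbb E_X\Delta+\frac{51}N .$$

**Lemma 5.** *On the events of Lemmas 2 and 3, if round $n$ of $\eta_W$ lies in the epoch that starts at $t$, then*
$$U_t\le600\,\Phi_{n-t}(L)+50\,e_n/\theta .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $L$ be given by (1). For every covariate distribution and every delay law, with probability at least $1-\delta$,*
$$R_N(\eta_W)\le C\log N\sum_{n=1}^N\Phi_n(L).$$

The inputs of the strategy are $\mathcal F$, $N$, $\sigma$ and $\delta$. If the kernels depend on the history, the right side is evaluated at the realized kernels.

**Theorem 2.** *Let $P$ be any nonatomic distribution and $G$ any stationary delay law. Let $\bar H:(0,1]\to[\log(\ell+1),\infty)$ be nonincreasing, and put $\underline L=\bar H/\log(\ell+1)$. There is a class $\mathcal F$ with $H\le\bar H$ such that, with Bernoulli rewards, every strategy $\eta$ satisfies*
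$$\max_{f\in\mathcal F}\mathbb ER_N(\eta)\ \ge\ \frac{\max_{n\le N}n\,\Phi_n(\underline L)}{300(1+\log N)}\ \ge\ \frac{\sum_{n=1}^N\Phi_n(\underline L)}{300(1+\log N)^2}.$$
*This holds even if $\eta$ is given $P$ and $G$.*

To compare the theorems, take $\sigma=1$, $\delta=1/N$ and $\ell\le N$. Then $H\le\bar H$ implies $L\le8(\log N)\underline L$. By Lemma 1(a), the two bounds differ by a factor of at most $C\log^{7/2}N$. This factor is uniform in the delay law, the covariate distribution, the entropy function and the number of arms. In this minimax sense, knowing the delay law is worth only logarithmic factors.

## 6 COMPARISON AND DISCUSSION

We first separate the cost of waiting from the cost of losing rewards.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $m:\mathcal X\to\{0,1,\dots,\infty\}$ and $\gamma$ be measurable functions, unknown to the learner, with $G_j(m(x)\mid x,i)\ge\gamma(x,i)$ for all $j\le N$, $x$ and $i$. Put $\ell_{\rm eff}=\mathbb E_X\sum_i1/\gamma(X,i)$. With probability at least $1-\delta$,*
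$$R_N(\eta_W)\le C\log N\Big[\inf_{\zeta}\Big\{N\zeta+\sqrt{\ell_{\rm eff}NL(\zeta)}\Big\}+\mathbb E_X\min\{m(X),N\}\Big].$$

In the remarks, $\sigma$ is fixed and $\delta=1/N$.

*Remark 1:* Let $\mathcal F$ be finite with at least two elements, and let the law be stationary. Take $m(x)$ to be the largest median delay among the arms at $x$. Then $\ell_{\rm eff}\le2\ell$, and the regret is
$$\tilde O\Big(\sqrt{\ell N\log|\mathcal F|}+\mathbb E_X\min\{m(X),N\}\Big).$$
The delay term is an average over patients, and is multiplied by neither $\ell$ nor $\log|\mathcal F|$. Taking $m=0$ instead gives $\tilde O(\sqrt{\ell_{\rm eff}N\log|\mathcal F|})$. These are counterparts, for general classes with covariates, of the quantile bounds of Lancewicki et al. (2021) and Schlisselberg et al. (2026) and of the censoring bound of Guinet et al. (2022).

*Remark 2:* If $H(\zeta)=O(\zeta^{-p})$, the first term is $\tilde O(N(\ell_{\rm eff}/N)^{1/(2+p)})$. Hölder classes of any order $\beta>0$ on $[0,1]^d$ have $p=d/\beta$. Consider Lipschitz rewards with $d=1$ and $\ell$ fixed, and let reward $j$ be received at once with probability $j^{-1/2}$ and lost otherwise. The number of rewards received is of order $\sqrt N$, and $\eta_W$ has regret $\tilde O(N^{5/6})$. The rates stated in [EG] for this regime are $\tilde O(N^{7/8})$ and $\tilde O(N^{15/16})$.

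The theorems remain sharp when $\ell_{\rm eff}$ is infinite.

**Corollary 2.** *Fix $\ell$, $p\ge0$ and $\alpha>0$. Let rewards be Bernoulli, received at once with probability $\gamma(X_j)$ and lost otherwise, where $P(\gamma(X)\le u)=u^\alpha$ on $[0,1]$. The largest minimax regret over classes with $H(\zeta)\le\zeta^{-p}\log(\ell+1)$ is, up to logarithmic factors,*
$$N^{\max\left\{\frac{1+p}{2+p},\ \frac1{1+\alpha}\right\}},$$
*and $\eta_W$ attains it without knowing $\alpha$.*

Patients who rarely report therefore change the exponent exactly when $\alpha<1/(1+p)$.

## 7 TWO IMPOSSIBILITY RESULTS

Call a strategy *complete-case* if $I_n$ is a function of $n$, $X_n$, the completed records and an independent random seed. This function may depend on $\mathcal F$ and $N$, but not on $P$ or the delay law. All four strategies in [EG] are complete-case. So are upper confidence bounds, Thompson sampling and inverse gap weighting (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022) when they are run on the completed records, with any estimator and any exploration schedule.

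**Theorem 3.** *Let $\ell=2$ and $N\ge27$. There is a class $\mathcal F$ of at most $N$ functions with the following property. For every complete-case strategy $\eta$, there are $f\in\mathcal F$, a distribution $P$ and a stationary law with $\mathbb E_X\sum_i1/G(0\mid X,i)\le7$ such that, even with noiseless rewards,*
$$\mathbb ER_N(\eta)\ge N^{2/3}/32 .$$

On all these problems, Corollary 1 gives $\mathbb ER_N(\eta_W)\le C\sqrt N\log^{3/2}N$.

*Remark 3:* The exponent $2/3$ is attained by $\epsilon$-greedy. Pull each arm with probability at least $\pi$, and otherwise follow any member of $V_n$. Lemma 2 and the Cauchy–Schwarz inequality bound the regret in round $n\ge2$ by a constant times $\ell\pi+\zeta_0+\{\ell_{\rm eff}L(\zeta_0)/(n\pi)\}^{1/2}$. Taking $\pi=N^{-1/3}$ gives $\tilde O(N^{2/3})$ in the setting of Theorem 3. There, no complete-case strategy has a better exponent than $\epsilon$-greedy.

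For laws that change with time, $\Phi_n$ uses the least favorable window, whereas [EG] counts rewards from the first round. Counts from the first round no longer suffice once delays depend on covariates.

**Theorem 4.** *Let $\ell=2$ and let $N\ge32$ be a fifth power. There are a class $\mathcal F$ of at most $N$ functions, a known $P$ and a family of nonrandom delay laws with two properties. Each law satisfies $\sum_{n\le N}\Phi(r_{1,n},L)\le7\sqrt{LN}$ for every constant $L\ge1$. Every strategy has expected regret at least $N^{3/5}/16$ for some $f\in\mathcal F$ and some law in the family.*

## 8 CONCLUSION

Under stationary arm- and covariate-dependent delays, the optimal regret is $\sum_n\Phi_n$ up to logarithmic factors. Attaining it does not require learning the delay law, but does require the covariates of outstanding cases. Three limits should be noted. Optimality is over classes of a given entropy, so a particular class may allow a smaller regret. The strategy works directly with a net of $\mathcal F$, and we do not have an implementation through a regression oracle. Finally, delays that depend on the reward itself are not covered.

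## REFERENCES

[EG] Anonymous. Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards. Manuscript.

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

S. Arya, Y. Yang. Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. *Statistics & Probability Letters*, 2020.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

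D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

M. A. Gael, C. Vernade, A. Carpentier, M. Valko. Stochastic bandits with arm-dependent delays. *ICML*, 2020.

G. Guinet, S. Amin, P. Jaillet. Effective dimension in bandit problems under censorship. *NeurIPS*, 2022.

B. Howson, C. Pike-Burke, S. Filippi. Delayed feedback in generalised linear bandits revisited. *AISTATS*, 2023.

P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

O. Levy, L. Erez, A. Cohen, Y. Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. *NeurIPS*, 2025.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

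D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. *ICML*, 2023.

C. Vernade, A. Carpentier, T. Lattimore, G. Zappella, B. Ermis, M. Brückner. Linear bandits with stochastic delayed feedback. *ICML*, 2020.

# Supplementary material

## S1 Proof of Lemmas

*Proof of Lemma 1.* (a) If $\Delta$ is admissible for $cL$, then $\Delta/\sqrt c$ is admissible for $L$, because $(\Delta/\sqrt c-\zeta)_+\le(\Delta-\zeta)_+/\sqrt c$.

(b) Write $\Delta\le\zeta+1_{B^c}+(\Delta-\zeta)_+1_B$ and apply the Cauchy–Schwarz inequality to the last term.

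(c) If $\zeta^2\mathbb E_X[r1_B]\le L(\zeta)$, then $\zeta1_B$ is admissible, since $L$ is nonincreasing. This gives the first inequality. Conversely, let $\Delta$ be admissible and $u\in(0,1]$. Then $(u/2)^2\mathbb E_X[r1\{\Delta>u\}]\le L(u/2)$, so $P(\Delta>u)\le2\Phi^\flat/u$. Taking $B=\mathcal X$ shows that $\Phi^\flat\ge N^{-1/2}$. Hence
$$\mathbb E_X\Delta\le N^{-1/2}+\int_{N^{-1/2}}^1\frac{2\Phi^\flat}u\,du\le(1+\log N)\Phi^\flat.\qquad\square$$

*Proof of Lemma 2.* Fix $n$, $z$ and $h\in\mathcal F_z$. Write $u=u^z_{g^\circ_zh}$, $u_j=u(X_j,I_j)$ and $O_j=1\{j+d_j<n\}$. Since $\|g^\circ_z-f\|_\infty\le2z$,
$$u\Big(f-\frac{g^\circ_z+h}2\Big)\ge|u|\Big(\frac{|g^\circ_z-h|}2-2z\Big)=\frac{u^2}2 .$$
Therefore $S^z_n(g^\circ_z,h)\ge\sum_{j<n}T_j$, where $T_j=O_j(u_j^2/2+u_j\epsilon_j)$ is $\mathcal H_j$-measurable. By Assumption 1 and $|u_j|\le1$,
$$\mathbb E\big[e^{-T_j/(2\sigma^2)}\mid\mathcal H_{j-1},X_j,I_j,d_j\big]\le e^{-O_ju_j^2/(8\sigma^2)}\le1-\frac{O_ju_j^2}{9\sigma^2}.$$

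Put $D(h)=\sum_{j<n}\mathbb E[O_ju_j^2\mid\mathcal H_{j-1}]$. Successive conditioning gives
$$\mathbb E\exp\Big\{-\frac{\sum_{j<n}T_j}{2\sigma^2}+\frac{D(h)}{9\sigma^2}\Big\}\le1.$$
By Markov's inequality, with probability at least $1-e^{-L(z)/\sigma^2}$,
$$S_n^z(g^\circ_z,h)\ge\tfrac29D(h)-2L(z). \tag{S1}$$
Summed over $n$, $z$ and $h$, the failure probabilities are at most $N^2(\delta/(3N))^2\le\delta/3$.

Suppose (S1) always holds. Then $S^z_n(h,g^\circ_z)=-S^z_n(g^\circ_z,h)\le2L(z)$, so $g^\circ$ passes every test and the empty case never occurs. If $g\in V_n$, then $S_n^z(g^\circ_z,g_z)\le2L(z)$, and (S1) gives $D(g_z)\le18L(z)$. For $g,h\in V_n$, the triangle inequality gives
$$(|g-h|-10z)_+\le|u^z_{g^\circ_zg_z}|+|u^z_{g^\circ_zh_z}|.$$
The sum in the lemma is thus at most $2D(g_z)+2D(h_z)\le72L(z)$. $\square$

The next two proofs use the following bounds, valid for $0\le\phi\le\mu\le1$:
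$$\phi\le\Psi(\mu,\phi)\le3(\phi+\rho),\qquad0\le\partial_\phi\Psi\le3,\qquad0\le\partial_\mu\Psi\le1. \tag{S2}$$
The first holds because $\Psi\ge(\phi+\rho)^{1-\theta}\ge\phi$. For the second, $\theta<1/4$ and $\rho^{-2\theta}=e$ give $\Psi/(\phi+\rho)\le e(10/9)^{1/4}<3$. The derivative bounds follow from $\partial_\phi\Psi=(1-2\theta)\Psi/(\phi+\rho)$ and $\partial_\mu\Psi=\theta\Psi/(\mu+\rho)$. Since $\sum_i\phi_Q\le1$ and $\ell\rho\le1/N$, the integrand of $W$ lies in $[0,4]$.

*Proof of Lemma 3.* Put $m=n-1$ and $v_Q(x)=(\mu_Q(x,i),\phi_Q(x,i))_{i\le\ell}\in\mathbb R^{2\ell}$. By (S2), the integrand of $W$ is a $4\sqrt\ell$-Lipschitz function of $v_Q(x)$. It is continuous in $Q$, so suprema may be taken over a countable set. By symmetrization and Lemma S2, the expectations of $\sup_Q(\hat W_n-W)$ and $\sup_Q(W-\hat W_n)$ are each at most
$$\frac{8\sqrt{2\ell}}m\,\mathbb E\sup_Q\sum_{j\le m}\sum_{k\le2\ell}\xi_{jk}v_Q(X_j)_k,$$
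where the $\xi_{jk}$ are independent random signs.

The double sum is linear in $Q$, so it is maximized at one of the $e^{2H(\zeta_0)}$ point masses. For a point mass, $\|v_Q(x)\|^2\le2$. By Lemma S3, the display is at most $32\sqrt{\ell H(\zeta_0)/m}$.

Changing one covariate changes each supremum by at most $4/m$. By Lemma S4, each exceeds its mean by more than $4\sqrt{\log(6N/\delta)/(2m)}$ with probability at most $\delta/(6N)$. The total is at most $36\sqrt{\ell L(\zeta_0)/m}\le e_n$. A union bound completes the proof. $\square$

*Proof of Lemma 4.* We compare the two designs through their midpoint, as in the study of entropy maximization by Csiszár (1975). Fix $(x,i)$. Write $(\mu,\phi)$ and $(\mu',\phi')$ for the values under $Q$ and $Q'$. Let $\Psi$, $\Psi'$ and $\bar\Psi$ be the values of the criterion at these two points and at their midpoint. Put $A=\mu+\rho$ and $A'=\mu'+\rho$. Hölder's inequality with exponents $1/(2\theta)$ and $1/(1-2\theta)$ gives
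$$\frac{\Psi+\Psi'}2\le\Big(\frac{\sqrt A+\sqrt{A'}}2\Big)^{2\theta}\Big(\frac{\phi+\phi'}2+\rho\Big)^{1-2\theta}=\chi^\theta\,\bar\Psi,\qquad\chi=\frac{(\sqrt A+\sqrt{A'})^2}{2(A+A')}\le1 .$$
Hence the gap $\Gamma=\bar\Psi-(\Psi+\Psi')/2$ satisfies $\Gamma\ge(\chi^{-\theta}-1)\Psi'/2\ge0$. There are three cases.

1. If $\mu'\le18\mu$, then $\Psi'\le3\phi'+3\rho$ by (S2).
2. If $\mu'<16\rho$, then $\Psi'\le51\rho$ by (S2).
3. Otherwise $\mu'\ge9\mu+8\rho$, that is, $A'\ge9A$. Then $\chi\le4/5$, and $\Gamma\ge\theta\log(5/4)\Psi'/2\ge\theta\Psi'/10$.

In every case, $\Psi'\le10\Gamma/\theta+3\phi'1\{\mu'\le18\mu\}+51\rho$. Sum over $i$ and integrate over $x$. $\square$

*Proof of Lemma 5.* Write $\Phi_m=\Phi_m(L)$. By minimality of $\zeta_0$, we have $(N/\ell)(\zeta_0/2)^2<L(\zeta_0/2)$. So the constant $\zeta_0/2$ is admissible for every window, and
$$1/N\le\zeta_0\le2\Phi_m\qquad(0\le m\le N). \tag{S3}$$
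If $n=t$, the claim follows from $U_t\le4+3e_t$. Now let $m=n-t\ge1$. No epoch starts at $n$, so $U_n>(1-\theta/10)U_t$. We apply Lemma 4 with $Q=Q_t$ and $Q'=Q_n$.

*Step 1: the concavity gap is small.* Since $V_n\subseteq V_t$, the midpoint is a design on $V_t$. By Lemma 3 and the optimality of $Q_t$,
$$W\Big(\frac{Q+Q'}2\Big)\le U_t-2e_t,\qquad W(Q)\ge U_t-4e_t,\qquad W(Q')\ge U_n-4e_n.$$
The expression in braces in Lemma 4 is therefore at most
$$\frac{U_t-U_n}2+2e_n\le\frac{\theta U_t}{20}+2e_n. \tag{S4}$$

*Step 2: little disagreement survives on the overlap.* Fix $z\in\mathcal Z$. Put $w_{gh}=(|g-h|-10z)_+$ and
$$b(x,i)=1\{\mu_{Q'}(x,i)\le18\mu_Q(x,i)\}\;\mathbb E_{Q'}\big[w_{gh}(x,i)1\{i_g(x)=i\}\big].$$
Since $\sum_i\mu_{Q'}=1$, we have $(\Delta-10z)_+\le\sum_ib(\cdot,i)$. We apply the Cauchy–Schwarz inequality over arms and then over $Q'$, in a weighted form of the decoupling step of Russo & Van Roy (2016). Pointwise in $x$,
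$$r_{t,m}(\Delta-10z)_+^2\le\sum_iq_{t,m}\,b^2\le18\sum_iq_{t,m}\,\mu_Q\,\mathbb E_{Q'}w_{gh}^2 .$$
In rounds $t,\dots,n-1$ we have $p_j=\mu_Q$, and $Q'$ is supported on $V_n\times V_n$. Lemma 2 thus gives
$$\mathbb E_X[r_{t,m}(\Delta-10z)_+^2]\le18\cdot72\,L(z)=36^2L(z).$$

Let $\Delta_1=(\Delta-10\zeta_0)_+/36$. Given $\zeta\in(0,1]$, let $z$ be the smallest element of $\mathcal Z$ with $z\ge\zeta$. Then $z\le\zeta_0+2\zeta$, so $(\Delta_1-\zeta)_+\le(\Delta-10z)_+/36$. Since $L(z)\le L(\zeta)$, the function $\Delta_1$ is admissible. Hence
$$\mathbb E_X\Delta\le10\zeta_0+36\Phi_m. \tag{S5}$$

*Step 3: conclusion.* Lemma 4 and (S3)–(S5) give
$$\Big(1-\frac\theta{10}\Big)U_t<U_n\le W(Q')+4e_n\le\frac{U_t}2+\frac{21e_n}\theta+270\,\Phi_m .$$
Since $1/2-\theta/10\ge0.475$, the claim follows. $\square$

## S2 Proof of Theorems

*Proof of Theorem 1.* If $\ell L(1)>N$, then $\Delta\equiv1$ is always admissible and the bound exceeds $N$. Otherwise, work on the events of Lemmas 2 and 3, and put $\Sigma=\sum_{m=1}^N\Phi_m$. By (S3), $N\zeta_0\le2\Sigma$. Also $\Phi_0=\Phi_1=1\le\Sigma$.

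Let $t(n)$ be the start of the epoch containing round $n\ge2$. For $g\in V_{t(n)}$, the definition of $i_g$ gives
$$\max_if(x,i)-f(x,i_g(x))\le2\zeta_0+|g^\circ-g|(x,i_{g^\circ}(x))+|g-g^\circ|(x,i_g(x)).$$
By (S2), the integrals of the last two terms are at most the values of $W$ at the point masses on $(g^\circ,g)$ and $(g,g^\circ)$. Both are designs on $V_{t(n)}$, so both values are at most $U_{t(n)}$. The conditional expected regret in round $n$ is therefore at most $2\zeta_0+2U_{t(n)}$.

By Lemma 5, each round satisfies $U_{t(n)}\le100e_n/\theta$ or $U_{t(n)}\le1200\,\Phi_{n-t(n)}$. Since $\sum_ne_n\le72N\zeta_0$, the rounds of the first kind contribute at most $C\Sigma/\theta$ to $\sum_nU_{t(n)}$.

For the second kind, fix the age $m=n-t(n)$. Each epoch contains at most one round of age $m$. The value of $U$ at each epoch start is at most $1-\theta/10$ times its value at the previous one. So these rounds contribute at most
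$$1200\,\Phi_m\sum_{k\ge0}(1-\theta/10)^k=12000\,\Phi_m/\theta .$$
Summing over $m$ gives $\sum_nU_{t(n)}\le C\Sigma/\theta$.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$, the regret exceeds the sum of its conditional expectations by at most $\sqrt{(N/2)\log(3/\delta)}\le N\zeta_0$. Round 1 costs at most 1. Since $1/\theta=4\log N$, the theorem follows. $\square$

For a stationary law, write $q_n=q_{1,n}$ and $r_n=r_{1,n}$. The lower bound rests on an Assouad-type construction in which the good arm is hidden preferentially among the slow arms.

**Lemma S1.** *Let $P$ be nonatomic, $G$ stationary and $n\le N$. Let $\Delta:\mathcal X\to[0,1]$ and a positive integer $J$ satisfy $\mathbb E_X[r_n\Delta^2]\le J$. There is a class of at most $(\ell+1)^J$ functions, of diameter at most $\sup\Delta$ in the supremum norm, on which every strategy has worst-case expected regret at least $n\,\mathbb E_X\Delta/128$ with Bernoulli rewards.*

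*Proof.* Put $m=\lceil n/2\rceil$ and $\gamma(x,i)=G(m-1\mid x,i)$. Then $q_n\ge m\gamma$. If $r_n(x)>0$, let $v(x,i)=r_n(x)/q_n(x,i)$. Otherwise let $v(x,\cdot)$ be the point mass on the first arm with $q_n(x,i)=0$. In both cases,
$$\sum_iv(x,i)=1,\qquad v(x,i)\gamma(x,i)\le r_n(x)/m.$$

Let $a_0(x)$ be the first minimizer of $v(x,\cdot)$. The other arms have total weight at least $1/2$, so $\sum_{i\ne a_0(x)}\lfloor4\ell v(x,i)\rfloor\ge\ell$. List these arms in order, repeating arm $i$ exactly $\lfloor4\ell v(x,i)\rfloor$ times. Let $a_1(x),\dots,a_\ell(x)$ be the first $\ell$ entries.

Since $P$ is nonatomic, $\mathcal X$ has a partition $B_1,\dots,B_J$ with $\mathbb E_X[r_n\Delta^21_{B_k}]\le1$ for each $k$. For $\omega\in\{0,\dots,\ell\}^J$ and $x\in B_k$, set
$$f_\omega(x,i)=\frac12+\frac{\Delta(x)}{16}1\{i=a_0(x)\}+\frac{\Delta(x)}81\{\omega_k\ne0,\ i=a_{\omega_k}(x)\}.$$
This class has the stated size and diameter. Draw the $\omega_k$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,\ell\}$. Rewards are independent of delays given the arm and the covariate.

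Fix $k$ and all other coordinates of $\omega$. Let $\mathbb P_s$ be the law, when $\omega_k=s$, of the random seed together with $(X_j,I_j,d_j,Y_j1\{d_j\le m-1\})_{j\le m}$. This transcript contains everything the learner uses up to round $m$. The divergence between Bernoulli laws with means $1/2$ and $1/2+y$ is at most $4y^2$ for $0\le y\le1/4$. The chain rule therefore gives
$$\frac1\ell\sum_{s=1}^\ell{\rm KL}(\mathbb P_0,\mathbb P_s)\le\sum_{j\le m}\mathbb E_0\Big[1_{B_k}(X_j)\,4v(X_j,I_j)\,\gamma(X_j,I_j)\,\frac{\Delta^2(X_j)}{16}\Big]\le\frac14 .$$
By Pinsker's and Jensen's inequalities, the average of ${\rm TV}(\mathbb P_0,\mathbb P_s)$ over $s\ge1$ is at most $1/2$.

Put $c_k=\mathbb E_X[\Delta1_{B_k}]$. For $j\le m$, let $T_j$ be the conditional expectation of $\Delta(X_j)1\{X_j\in B_k,I_j=a_0(X_j)\}$ given the transcript before round $j$. It takes values in $[0,c_k]$ and is the same function of the transcript under every $\mathbb P_s$. The expected regret on $B_k$ in round $j$ is $(c_k-\mathbb E_0T_j)/16$ under $\mathbb P_0$, and at least $\mathbb E_sT_j/16$ under $\mathbb P_s$. These two sum to at least $c_k(1-{\rm TV}(\mathbb P_0,\mathbb P_s))/16$. The prior average is thus at least $c_k/64$. Sum over $k\le J$ and $j\le m$. $\square$

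*Proof of Theorem 2.* Let $n$ maximize $n\Phi_n(\underline L)$. By Lemma 1(c), there are $\zeta$ and $B$ with
$$\zeta^2\mathbb E_X[r_n1_B]\le\underline L(\zeta),\qquad\zeta P(B)\ge\frac{0.9\,\Phi_n(\underline L)}{1+\log N}.$$
Apply Lemma S1 with $\Delta=(\zeta/2)1_B$ and $J=\lfloor\underline L(\zeta)\rfloor\ge\underline L(\zeta)/2$. The resulting class has entropy zero at scales of at least $\zeta$. At a scale $\zeta'<\zeta$, its entropy is at most $J\log(\ell+1)\le\bar H(\zeta)\le\bar H(\zeta')$. The regret is at least $n\zeta P(B)/256$, which proves the first inequality. The second follows from $\sum_{n\le N}1/n\le1+\log N$. $\square$

*Proof of Corollary 1.* On $B_n=\{x:2m(x)\le n\}$, every window has $q_{t,n}\ge n\gamma/2$. Lemma 1(b) gives
$$\Phi_n(L)\le\zeta+P(2m(X)>n)+\sqrt{2\ell_{\rm eff}L(\zeta)/n}.$$
Sum over $n$ and apply Theorem 1. $\square$

*Proof of Corollary 2.* Here $P$ is nonatomic, $r_n=n\gamma/\ell$ and $\underline L(\zeta)=\zeta^{-p}$. Among sets $B$ of probability $s$, a sublevel set of $\gamma$ minimizes $\mathbb E_X[\gamma1_B]$, with value $\frac\alpha{1+\alpha}s^{(1+\alpha)/\alpha}$. Hence, with constants depending on $\ell$ and $\alpha$,
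$$\Phi^\flat\asymp\sup_{0<\zeta\le1}\zeta\min\big\{1,(n\zeta^{2+p})^{-\alpha/(1+\alpha)}\big\}=\max\big\{n^{-1/(2+p)},n^{-\alpha/(1+\alpha)}\big\}.$$
Apply Lemma 1 and Theorems 1 and 2. $\square$

The last two proofs use $\mathcal X=\{1,\dots,M\}$ and noiseless rewards with means
$$f^s(x,1)=\tfrac12,\qquad f^s(x,2)=1\{x=s\},\qquad s=0,1,\dots,M.$$
Every wrong pull costs $1/2$.

*Proof of Theorem 3.* Let $\alpha=N^{-1/3}\le1/3$, $k=\lceil N^{2/3}/4\rceil$ and $M=4k$. Take $\mathcal F=\{f^1,\dots,f^M\}$. Let $B_j$ be Bernoulli$(\alpha)$ and $Z_j$ uniform on $\mathcal X$, all independent. In problem $s$, the reward function is $f^s$ and
$$(X_j,d_j)=\begin{cases}(s,\infty)&\text{if }B_j=1,\\(Z_j,0)&\text{if }B_j=0.\end{cases}$$
This defines a covariate distribution and a stationary delay law. For each arm, direct calculation gives
$$\mathbb E_X\frac1{G(0\mid X,i)}=1+\alpha+\frac{\alpha^2M}{1-\alpha}\le\frac72 .$$

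Consider a reference run in which the rewards come from $f^0$. The strategy is complete-case, so the completed records of this run do not depend on $s$. Let $a_j(x)$ be the arm it would choose at covariate $x$ in round $j$ of this run, and let $\beta_j$ be the fraction of $x$ with $a_j(x)=2$. Let $\tau$ be the round of its $k$th completed pull of arm 2, or $N$ if there is none. Let $D$ count such pulls up to $\tau$. Then $D=k$ or $\tau=N$.

Draw $s$ uniformly, independently of the reference run. Let $E$ be the event that none of these $D$ pulls is at covariate $s$. Given the reference run, $E$ has probability at least $3/4$, and $E\cap\{a_j(s)=1\}$ has probability at least $3/4-\beta_j$. On $E$, problem $s$ produces the same completed records as the reference run up to $\tau$. Averaging over $s$,
$$2\,\mathbb ER_N\ge\frac34\mathbb ED+\mathbb E\sum_{j\le\tau}B_j\Big(\frac34-\beta_j\Big).$$

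The event $\{j\le\tau\}$ and the rule $a_j$ are determined by the seed and the rounds before $j$. Hence
$$\mathbb E\sum_{j\le\tau}B_j=\alpha\,\mathbb E\tau,\qquad\mathbb E\sum_{j\le\tau}B_j\beta_j=\frac\alpha{1-\alpha}\mathbb ED\le\frac12\mathbb ED.$$
It follows that $2\,\mathbb ER_N\ge\frac14\mathbb E[D+\alpha\tau]\ge\frac14\min\{k,\alpha N\}\ge N^{2/3}/16$. Some $s$ attains at least the average. $\square$

*Proof of Theorem 4.* Let $M=N^{2/5}$, $\gamma=N^{-1/5}$ and $t_0=N^{4/5}$. Let $P$ be uniform and $\mathcal F=\{f^0,\dots,f^M\}$. Under law $s\in\{1,\dots,M\}$, every reward is either immediate or lost. Up to round $t_0$, it is immediate with probability $\gamma$. Afterwards it is lost exactly when $X_j=s$.

For $n\le t_0$ we have $\mathbb E_X[1/r_{1,n}]=2/(\gamma n)$. For $n>t_0$,
$$\mathbb E_X[1/r_{1,n}]\le\frac2{M\gamma t_0}+\frac2{n-t_0}\le\frac4{n-t_0}.$$
By Lemma 1(b), $\sum_n\Phi(r_{1,n},L)\le(2\sqrt2+4)\sqrt{LN}\le7\sqrt{LN}$.

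Let $A$ be the expected number of pulls of arm 2 in the first $t_0$ rounds under $f^0$. It does not depend on $s$. If $A\ge N^{3/5}/2$, the regret under $f^0$ is at least $N^{3/5}/4$.

Otherwise, the expected number of completed pulls of arm 2 in those rounds is $\gamma A<M/2$. So for some $s$, with probability at least $1/2$, none of them is at covariate $s$. On that event, which is independent of later covariates, the runs under $f^0$ and $f^s$ with law $s$ coincide throughout. Each later visit to $s$ then costs $1/2$ in one of the two runs. The two expected regrets sum to at least $(N-t_0)/(4M)\ge N^{3/5}/8$. $\square$

## S3 Appendix

We state the standard tools used in Lemma 3. The variables $\xi$ are independent uniform signs, and $\|\cdot\|$ is the Euclidean norm.

**Lemma S2** (Maurer, 2016). *Let $\mathcal S$ be countable. For $j\le m$, let $\psi_j:\mathcal S\to\mathbb R$ and $v_j:\mathcal S\to\mathbb R^D$ satisfy $|\psi_j(s)-\psi_j(s')|\le K\|v_j(s)-v_j(s')\|$ for all $s,s'$. Then*
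$$\mathbb E\sup_s\sum_j\xi_j\psi_j(s)\le\sqrt2\,K\;\mathbb E\sup_s\sum_{j,k}\xi_{jk}v_j(s)_k .$$

**Lemma S3** (Massart's finite class bound). *For a finite set $\mathcal A\subset\mathbb R^D$,*
$$\mathbb E\max_{a\in\mathcal A}\sum_k\xi_ka_k\le\max_{a\in\mathcal A}\|a\|\sqrt{2\log|\mathcal A|}.$$

**Lemma S4** (McDiarmid's inequality). *Let $T$ be a function of $m$ independent variables that changes by at most $c$ when any one of them is changed. Then $\Pr(T-\mathbb ET>y)\le\exp\{-2y^2/(mc^2)\}$ for all $y>0$.*
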